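# Best uniform approximation of generalized ψ-estimators by estimators of finite rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barczy and Páles (2023) enclosed the maximum likelihood estimator of the parameter $\beta$ of a Beta-type distribution between two constant multiples of a Bajraktarević-type estimator, for all samples. We determine how far this enclosure can be tightened by estimators of rank $k$, whose estimating equations are linear in $k$ sample sums. If the known parameter $\alpha$ differs from $1$, then the best ratio of the two constants is $1+\exp(-(\pi/\sqrt2+o(1))\sqrt k)$. More generally, we find the exact constant in the exponent for translation or scale equivariant $\psi$-estimators under analyticity, monotonicity, growth and nondegeneracy conditions. The same rate is optimal for deterministic one-pass procedures with $k$ continuously updated real registers. In both models, no finite $k$ gives a bounded error for empirical expectiles other than the mean, or a bounded ratio for the maximum likelihood estimator of the Lomax scale parameter.

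**Contents**

1. Introduction
2. Historical notes about computing estimators from finitely many statistics
3. Best approximation of translation equivariant $\psi$-estimators
4. Best approximation of scale equivariant estimators with rational generators
5. Examples

## 1 Introduction

In this paper, we study how closely an implicitly defined $\psi$-estimator can be enclosed between simpler ones, simultaneously for all samples. A $\psi$-estimator, in the sense of Huber [9], assigns to the observations $x_1,\dots,x_n$ a solution $t$ of $\sum_{i=1}^n\psi(x_i,t)=0$. Barczy and Páles [3] generalized this notion by replacing the zero with a point of sign change. In [4], they characterized when one such estimator is at most another for every sample, and they proposed using this result to bound solutions of likelihood equations by simpler estimators.

Their example is the density $\alpha\beta x^{\beta-1}(1-x^\beta)^{\alpha-1}$ on $(0,1)$, where $\alpha>0$ is known. By [4, Proposition 5.5], the maximum likelihood estimator (MLE) $\widehat\beta_n$ of $\beta$ satisfies
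$$
\frac{\min(\alpha,1)}{-\frac1n\sum_{i=1}^n\ln x_i}\le\widehat\beta_n\le\frac{\max(\alpha,1)}{-\frac1n\sum_{i=1}^n\ln x_i}. \tag{1.1}
$$
These bounds are Bajraktarević-type estimators. Their estimating equations are linear in the two sums $\sum 1$ and $\sum\ln x_i$, and their ratio is $\max(\alpha,1/\alpha)$.

We ask what can be gained by allowing $k$ arbitrary sums. For $\alpha\ne1$, we prove that the best possible ratio is
$$
1+\exp\Big(-\Big(\frac{\pi}{\sqrt2}+o(1)\Big)\sqrt k\Big)\qquad\text{as }k\to\infty. \tag{1.2}
$$
Equivalently, $(2/\pi^2+o(1))\ln^2(1/\varepsilon)$ sums are necessary and sufficient for relative error $\varepsilon$. The leading constant does not depend on $\alpha$. We know of no earlier lower bound for this problem, nor of earlier enclosures of this kind whose ratio tends to $1$. Related work is discussed in Section 2.

Section 3 contains the general results. Theorem 3.2 shows that, for increasing generators of power growth whose limiting shape is not a polynomial, no finite $k$ gives a bounded error. Theorems 3.4 and 3.6 give matching upper and lower bounds for analytic generators of exponential growth satisfying conditions (A1)–(A3). Section 4 determines which behaviour occurs for each scale equivariant estimator generated by a rational function with positive derivative. In Section 5, we prove (1.2) and treat expectiles, Mathieu-type estimators, and the Lomax and Lindley-type distributions.

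We write $x_\pm:=\max(\pm x,0)$, $D$ for differentiation, and $\widehat u(\xi):=\int_{\mathbb R}u(x)e^{-i\xi x}\,dx$. The Lebesgue measure of a set $A$ is $|A|$. The letter $C$ denotes positive constants that may change from line to line.

**1.1 Definition.** Let $X$ be a nonempty set and $\Theta$ a nonempty open interval. Following [3, 4], we call $\varphi:X\times\Theta\to\mathbb R$ a *$T$-function* if, for all $n\in\mathbb N$ and $\boldsymbol x\in X^n$, there is $\vartheta_{n,\varphi}(\boldsymbol x)\in\Theta$ such that $\sum_i\varphi(x_i,t)$ is positive for $t<\vartheta_{n,\varphi}(\boldsymbol x)$ and negative for $t>\vartheta_{n,\varphi}(\boldsymbol x)$. It is a *$Z$-function* if the sum also vanishes at $\vartheta_{n,\varphi}(\boldsymbol x)$.

We say that $\varphi$ and its estimator have *rank at most $k$* if
$$
\varphi(x,t)=\sum_{j=1}^kA_j(t)F_j(x),\qquad x\in X,\ t\in\Theta,
$$
for some real functions $A_j,F_j$. No regularity of these functions is assumed.

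The Bajraktarević-type functions $p(x)(F(x)-f(t))$ of [4, Section 4] have rank at most $2$. Our lower bounds also cover the following nonlinear way of summarizing a sample.

**1.2 Definition.** A sequence $M$ of maps $M_n:\mathbb R^n\to\mathbb R$ is a *$k$-register estimator* if there are $s_0\in\mathbb R^k$, continuous maps $U_n:\mathbb R^k\times\mathbb R\to\mathbb R^k$ and arbitrary maps $G_n:\mathbb R^k\to\mathbb R$ such that
$$
M_n(\boldsymbol x)=G_n(s_n),\qquad\text{where}\quad s_i:=U_i(s_{i-1},x_i),\quad i=1,\dots,n.
$$

**1.3 Definition.** A continuous function $h:\mathbb R\to\mathbb R$ is a *generator* if, for some $\kappa\in\mathbb R$, the function $g(v):=e^{-\kappa v}h(v)$ is strictly increasing and takes both signs. Put $\psi(x,t):=h(x-t)$. This is a $Z$-function, because
$$
e^{\kappa t}\sum_{i=1}^n\psi(x_i,t)=\sum_{i=1}^ne^{\kappa x_i}g(x_i-t) \tag{1.3}
$$
is continuous, strictly decreasing in $t$, and changes sign. The *error* of an estimator $M$ is
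$$
\sup_{n\in\mathbb N}\ \sup_{\boldsymbol x\in\mathbb R^n}|M_n(\boldsymbol x)-\vartheta_{n,\psi}(\boldsymbol x)|.
$$
Let $R_k(h)\in[0,\infty]$ be the infimum of the errors of the estimators given by $T$-functions on $\mathbb R\times\mathbb R$ of rank at most $k$. Let $E_k(h)$ be the corresponding infimum over $k$-register estimators.

**1.4 Remark.** Both classes are closed under adding a constant to the estimator. Hence the infimum of the widths $\Delta$ of enclosures $M_n\le\vartheta_{n,\psi}\le M_n+\Delta$, valid for all samples, is $2R_k(h)$ and $2E_k(h)$, respectively. $\square$

## 2 Historical notes about computing estimators from finitely many statistics

The closest framework is that of Pasteczka [14], who classified means by the number of sums of continuous functions needed to evaluate them exactly. Quasi-arithmetic and Bajraktarević means lie at the bottom of his hierarchy, and he observed that the median lies at no finite level. The numbers $R_k$ and $E_k$ describe approximate versions of this hierarchy.

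Huggins, Adams and Broderick [10] used polynomial approximate sufficient statistics in generalized linear models. Their bounds for point estimates depend on the quality of the polynomial approximation and on the curvature of the log-posterior. Hayashi and Tan [8] studied the number of bits in an approximately sufficient statistic as the sample size grows. Teplitsky and Zimmerman [15] recently developed a theory of explicit surrogate estimating equations, with errors controlled in probability along sequences of parameters. Our errors, like those in (1.1), are uniform over all samples, with no restriction on their size or range.

Several of our tools are borrowed. The Borsuk–Ulam theorem was used for lower bounds on continuous encodings by DeVore, Howard and Micchelli [6], and for functions of sums by Wagstaff et al. [17]. Continuing two indistinguishable inputs in the same way is standard in one-pass computation; see Munro and Paterson [13] for the median.

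Lemma 3.3 is a version of the root-exponential quadrature estimates of Andersson [1] and Andersson and Bojanov [2], and we prove the form that we need. Lemma 3.5 applies Landau's trace argument [11] to the localization operators of Daubechies [5]. Its dimension count is the phase space volume appearing in the Weyl law of Laptev, Schimmer and Takhtajan [12], whose proof also uses Gaussian coherent states.

## 3 Best approximation of translation equivariant $\psi$-estimators

All our lower bounds rest on the following lemma.

**3.1 Lemma.** *Let $h$ be a generator, $k\in\mathbb N$ and $\tau>0$. Let $V$ be a linear space of continuous real functions on a compact interval $I$, with $\dim V\ge k+2$. Suppose that, for each $\nu\in V\setminus\{0\}$, after replacing $\nu$ by $-\nu$ if necessary, there are $t,y\in\mathbb R$ and $\lambda\ge0$ such that*
$$
\begin{aligned}
\int_Ih(x-t-\tau)\nu_+(x)\,dx+\lambda h(y-t-\tau)&>0,\\
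\int_Ih(x-t+\tau)\nu_-(x)\,dx+\lambda h(y-t+\tau)&<0.
\end{aligned} \tag{3.1}
$$
*Then $R_k(h)\ge\tau$ and $E_k(h)\ge\tau$.*

**Proof.** Choose a $(k+1)$-dimensional subspace $V_0\subseteq V$ on which $\int_I\nu=0$, and put $S:=\{\nu\in V_0:\int_I|\nu|=2\}$. The set $S$ is compact, and $\nu_+$ and $\nu_-$ are probability densities for $\nu\in S$.

First, suppose that a $T$-function $\varphi(x,t)=\sum_{j=1}^kA_j(t)F_j(x)$ has error less than $\tau$. Divide $I$ into $m$ equal intervals with midpoints $z_1,\dots,z_m$. Since $\dim V_0>k$, there is $\nu_m\in S$ with
$$
\sum_{i=1}^m\nu_m(z_i)F_j(z_i)=0,\qquad j=1,\dots,k.
$$
Along a subsequence, $\nu_m\to\nu\in S$ uniformly. Changing all signs if necessary, we may assume (3.1). Consider the finitely supported measures
$$
\mu^\pm:=\frac{|I|}m\sum_{i=1}^m(\nu_m)_\pm(z_i)\delta_{z_i}+\lambda\delta_y.
$$
For large $m$ in the subsequence, convergence of Riemann sums gives
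$$
\int\psi(x,t+\tau)\,d\mu^+(x)>0>\int\psi(x,t-\tau)\,d\mu^-(x).
$$
By the choice of $\nu_m$, the integrals of $\varphi(\cdot,t)$ against $\mu^+$ and $\mu^-$ have a common value $\Phi$. Moreover, $\varphi(\cdot,t)$ takes both signs, because $\vartheta_{1,\varphi}(x)-x$ is bounded.

If $\Phi\ge0$, add to $\mu^-$ a small mass at a point where $\varphi(\cdot,t)>0$. Approximate all masses by rational numbers and clear denominators. This gives a sample with $\sum_i\varphi(x_i,t)>0>\sum_i\psi(x_i,t-\tau)$, so that $\vartheta_{n,\varphi}\ge t$ and $\vartheta_{n,\psi}<t-\tau$. If $\Phi<0$, a rational approximation of $\mu^+$ gives a sample with $\vartheta_{n,\varphi}\le t$ and $\vartheta_{n,\psi}>t+\tau$. Both cases contradict the assumption on the error.

Now let $M$ be a $k$-register estimator. For $\nu\in S$, let $\boldsymbol x^m(\nu)\in I^m$ list the $i/m$-quantiles, $i=1,\dots,m$, of the density $(1-1/m)\nu_++1/(m|I|)$ on $I$. This density is positive, so $\boldsymbol x^m(\nu)$ is continuous in $\nu$. The state $s_m$ reached on this sample is therefore a continuous map from the $k$-sphere $S$ to $\mathbb R^k$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\nu_m,-\nu_m$.

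Again we may assume that $\nu_m\to\nu$ and that (3.1) holds. The empirical distributions of $\boldsymbol x^m(\pm\nu_m)$ converge weakly to $\nu_\pm(x)\,dx$. Append $\lfloor\lambda m\rfloor$ copies of $y$ to both samples. The estimator $M$ takes the same value on the resulting samples. For large $m$, however, (3.1) shows that the $\psi$-estimator exceeds $t+\tau$ on one and is less than $t-\tau$ on the other. Thus the error of $M$ is at least $\tau$. $\square$

We first apply the lemma to generators of power growth, including bounded ones.

**3.2 Theorem.** *Let $h:\mathbb R\to\mathbb R$ be continuous and strictly increasing, and let it take both signs. Suppose that, for some $\rho\ge0$ and $A>0$,*
$$
\lim_{r\to\infty}\frac{h(rv)}{h(r)}=h_\infty(v):=\begin{cases}v^\rho&\text{if }v>0,\\-A|v|^\rho&\text{if }v<0.\end{cases}
$$
*If $A\ne1$ or $\rho$ is not an odd integer, then $R_k(h)=E_k(h)=\infty$ for all $k\in\mathbb N$.*

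**Proof.** Fix $k$, $\tau>0$ and distinct $t_1,\dots,t_{k+2}\in(0,1)$. The function $h_\infty$ is smooth away from $0$ and has no smooth extension across $0$. Hence the functions $h_\infty(\cdot-t_j)$ are linearly independent in $L^1[0,1]$. Let $V$ be spanned by $k+2$ continuous functions biorthogonal to them.

For nonzero $\nu\in V$, there is $t=t_j$ with $\int_0^1h_\infty(x-t)\nu(x)\,dx\ne0$. We may assume that this integral is positive. Choose $y\in\{t-1,t+1\}$ and $\lambda\ge0$ so that the two numbers
$$
\int_0^1h_\infty(x-t)\nu_\pm(x)\,dx+\lambda h_\infty(y-t)
$$
have sum zero. Then the first is positive and the second is negative.

By monotonicity, $h(rv\mp\tau)/h(r)\to h_\infty(v)$ for $v\ne0$, and these functions are uniformly bounded on $[-1,1]$ for large $r$. By dominated convergence, both strict inequalities persist when $h_\infty(v)$ is replaced by $h(rv\mp\tau)/h(r)$. They do so for all large $r$ and all elements of a fixed neighbourhood of $\nu$. Compactness of the unit sphere of $V$ gives one $r$ that works for all $\nu$.

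Thus the space $\{r^{-1}\nu(\cdot/r):\nu\in V\}$ on $[0,r]$ satisfies the hypothesis of Lemma 3.1. Since $\tau$ was arbitrary, the assertion follows. $\square$

We turn to generators of exponential growth. Let $a<b$ and $\theta>0$, and put
$$
c:=\frac{a+b}2,\qquad\gamma:=\frac{b-a}2,\qquad w(v):=e^{av}+e^{bv}.
$$
For a smooth function $h:\mathbb R\to\mathbb R$, consider the following conditions.

**(A1)** There are $\kappa\in(a,b)$ and $C>0$ such that $|h|+|h'|\le Cw$ and $h'-\kappa h\ge w/C$.

**(A2)** There is a polynomial $p(z)=\prod_{j=1}^d(z-\lambda_j)$, with $a=\lambda_1<\dots<\lambda_d=b$, such that
$$
K(v):=e^{-cv}\,(p(D)h)(v)
$$
extends holomorphically to $|\operatorname{Im}v|<\theta$. For all $\theta_1\in(0,\theta)$ and $\gamma_1\in(0,\gamma)$, the function $e^{\gamma_1|\operatorname{Re}v|}K(v)$ is bounded on $|\operatorname{Im}v|\le\theta_1$.

**(A3)** For each $\delta>0$, the set $\{\xi\in[-r,r]:|\widehat K(\xi)|<e^{-(1+\delta)\theta|\xi|}\}$ has measure $o(r)$ as $r\to\infty$.

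Condition (A1) makes $h$ a generator, since $g'\ge e^{-\kappa v}w/C\ge1/C$. In (A2), the operator $p(D)$ removes finitely many terms from the expansions of $h$ at $\pm\infty$. Condition (A3) says that, at most frequencies, $\widehat K$ decays no faster than the width of the strip requires.

**3.3 Lemma.** *Assume (A2), and fix $\theta_1\in(0,\theta)$, $\gamma_1\in(0,\gamma)$ and $\delta\in(0,1)$. There is $C$ with the following property. For each $L\ge1$, there are a set $\Xi=-\Xi\subset\mathbb R$ with at most $L^2/(2\pi\gamma_1\theta_1)+CL$ elements and a real-valued linear combination $K_L$ of the functions $e^{i\xi v}$, $\xi\in\Xi$, such that*
$$
|K(v)-K_L(v)|\le Ce^{-(1-\delta)L}e^{\gamma_1|v|},\qquad v\in\mathbb R.
$$

**Proof.** By (A2), $\widehat K$ is holomorphic for $|\operatorname{Im}z|<\gamma$. Moving the line of integration to $\mathbb R\pm i\theta_1$ gives $|\widehat K(z)|\le Ce^{-\theta_1|\operatorname{Re}z|}$ for $|\operatorname{Im}z|\le\gamma_1$. Thus $q_v(z):=\widehat K(z)e^{ivz}/(2\pi)$ satisfies
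$$
|q_v(z)|\le Ce^{\gamma_1|v|-\theta_1|\operatorname{Re}z|},\qquad|\operatorname{Im}z|\le\gamma_1, \tag{3.2}
$$
and $K(v)=\int_{\mathbb R+i\gamma_1}q_v(z)\,dz$.

The even positive function $Q(x):=\frac12\ln(1+4\gamma_1^2/x^2)$ decreases on $(0,\infty)$ and has integral $2\pi\gamma_1$ over $\mathbb R$. Fix $\eta>0$ and $J\in\mathbb N$ with $2\eta\sum_{l=1}^JQ(l\eta)\ge(1-\delta)2\pi\gamma_1$. Define the finite product
$$
B(z):=\prod_{j\in\mathbb Z}\Big(\frac{z-j\eta-i\gamma_1}{z-j\eta+i\gamma_1}\Big)^{m_j},\qquad m_j:=\Big\lceil\frac{\eta\,(L-\theta_1\eta|j|)_+}{2\pi\gamma_1}\Big\rceil.
$$
Its degree is at most $L^2/(2\pi\gamma_1\theta_1)+CL$.

We have $-\ln|B(x+i\gamma_1)|=\sum_jm_jQ(x-j\eta)$. Keeping only the $J$ nearest points $j\eta$ on each side of $x$, we obtain
$$
|B(x+i\gamma_1)|\le\exp\big(-(1-\delta)(L-\theta_1|x|-\theta_1J\eta)\big). \tag{3.3}
$$
Since $m_0\ge1$, we also have $|B(x+i\gamma_1)|^2\le x^2/(x^2+4\gamma_1^2)$, and hence
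$$
\big(1-|B(x+i\gamma_1)|\big)^{-1}\le C(1+x^2). \tag{3.4}
$$

Let $\Xi:=\{z:B(z)=-1\}$. This set is real, since $|B|<1$ above the real axis and $|B|>1$ below it. It is symmetric, since $B(-z)=1/B(z)$. Its points are simple zeros of $1+B$, since $\arg B$ has positive derivative on $\mathbb R$. Also $B(\infty)=1$.

Write $q_v=q_vB/(1+B)+q_v/(1+B)$ and move the integral of the second term to $\mathbb R-i\gamma_1$. The residue theorem gives
$$
K(v)=-2\pi i\sum_{\xi\in\Xi}\frac{q_v(\xi)}{B'(\xi)}+\int_{\mathbb R+i\gamma_1}\frac{q_vB}{1+B}\,dz+\int_{\mathbb R-i\gamma_1}\frac{q_v}{1+B}\,dz.
$$
Let $K_L$ be the real part of the first term. The identity $B(\bar z)=1/\overline{B(z)}$ implies $|1+B(\bar z)|^{-1}=|B(z)|/|1+B(z)|$. By (3.2)–(3.4), each of the two integrals therefore has modulus at most
$$
Ce^{\gamma_1|v|-(1-\delta)L}\int_{\mathbb R}(1+x^2)e^{-\delta\theta_1|x|}\,dx.
$$
This proves the assertion. $\square$

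The next theorem turns these trigonometric sums into estimators.

**3.4 Theorem.** *Under (A1) and (A2),*
$$
\limsup_{k\to\infty}\frac{\ln\max(R_k(h),E_k(h))}{\sqrt k}\le-\sqrt{\pi\theta(b-a)}.
$$
*This bound is achieved by $Z$-functions of the form $\widetilde h(x-t)$, where $\widetilde h$ is a real exponential polynomial.*

**Proof.** Take $K_L$ from Lemma 3.3 and put $\varepsilon:=e^{-(1-\delta)L}$. Let $h_L$ solve $p(D)h_L=e^{cv}K_L$, with the same derivatives of orders $0,\dots,d-1$ at $0$ as $h$. Then
$$
h(v)-h_L(v)=\int_0^v\Lambda(v-s)e^{cs}\big(K(s)-K_L(s)\big)\,ds,\qquad\Lambda(v):=\sum_{j=1}^d\frac{e^{\lambda_jv}}{p'(\lambda_j)}.
$$
Here $\Lambda(0)=0$ and $|\Lambda(v)|+|\Lambda'(v)|\le Ce^{cv+\gamma|v|}$. Since $|v-s|=|v|-|s|$ in the integral and $\gamma_1<\gamma$, it follows that
$$
|h-h_L|+|h'-h_L'|\le C\varepsilon w, \tag{3.5}
$$
with $C$ independent of $L$. For large $L$, the function $h_L$ therefore satisfies (A1) with the same $\kappa$. In particular, $\varphi(x,t):=h_L(x-t)$ is a $Z$-function.

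Put $g_L(v):=e^{-\kappa v}h_L(v)$. The function $e^{-\kappa v}w(v)$ varies by at most the factor $e^{b-a}$ on any unit interval. Hence (A1) and (3.5) give, for large $L$ and a suitable $\tau=C\varepsilon\le1$,
$$
g(v-\tau)\le g_L(v)\le g(v+\tau),\qquad v\in\mathbb R.
$$
We now argue as in the sufficiency part of [4, Theorem 3.1]. Set $v=x_i-t$ with $t=\vartheta_{n,\varphi}(\boldsymbol x)$, multiply by $e^{\kappa x_i}$, and sum. The middle sum vanishes, so (1.3) yields $t-\tau\le\vartheta_{n,\psi}(\boldsymbol x)\le t+\tau$.

The function $h_L$ is annihilated by the real differential operator $p(D)\prod_{\xi\in\Xi}(D-c-i\xi)$. If $L=(1-\delta)\sqrt{2\pi\gamma_1\theta_1k}$ and $k$ is large, this operator has order at most $k$. Its kernel is translation invariant. Thus $\varphi$ has rank at most $k$, with continuous functions $F_j$. Storing the sums $\sum_iF_j(x_i)$ shows that its estimator is also a $k$-register estimator. Consequently,
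$$
\max(R_k(h),E_k(h))\le C\exp\big(-(1-\delta)^2\sqrt{2\pi\gamma_1\theta_1k}\big)
$$
for large $k$. Letting $\delta\downarrow0$, $\gamma_1\uparrow\gamma$ and $\theta_1\uparrow\theta$ completes the proof. $\square$

For the lower bound, we need a large space of test functions. Write
$$
\|u\|_*:=\sum_{j=0}^d\int_{\mathbb R}|u^{(j)}(x)|e^{\gamma|x|}\,dx.
$$

**3.5 Lemma.** *Let $\mathcal G=-\mathcal G\subseteq\mathbb R$ be measurable, with $|[-r,r]\setminus\mathcal G|=o(r)$. Put $\mathcal G_L:=\mathcal G\cap[-L/\theta,L/\theta]$. As $L\to\infty$, there are finite-dimensional spaces $W_L$ of smooth real functions such that*
$$
\dim W_L\ge(1-o(1))\frac{L^2}{2\pi\gamma\theta}
$$
*and, with $C$ independent of $L$,*
$$
\|u\|_*^2\le CL^{2d+4}e^L\int_{\mathcal G_L}\frac{|\widehat u(\xi)|^2}{\cosh^2(\theta\xi/2)}\,d\xi<\infty,\qquad u\in W_L. \tag{3.6}
$$

**Proof.** For $z=(y,\eta)\in\mathbb R^2$, let $e_z(\xi):=\pi^{-1/4}e^{-(\xi-\eta)^2/2-iy\xi}$. A Gaussian integral and Plancherel's theorem give
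$$
|\langle e_z,e_{z'}\rangle|^2=e^{-|z-z'|^2/2},\qquad\frac1{2\pi}\int_{\mathbb R^2}|\langle s,e_z\rangle|^2\,dz=\|s\|_2^2,\quad s\in L^2(\mathbb R).
$$
Define
$$
\Omega:=\{(y,\eta):2\gamma|y|+\theta|\eta|\le L\},\qquad Ts:=\frac1{2\pi}\int_\Omega\langle s,e_z\rangle e_z\,dz.
$$
Then $0\le T\le\mathrm{Id}$ and $\operatorname{tr}T=|\Omega|/(2\pi)=L^2/(2\pi\gamma\theta)=:N$. Since $|\Omega\setminus(\Omega-z)|\le CL|z|$, we have
$$
\operatorname{tr}(T-T^2)=\frac1{4\pi^2}\int_{\mathbb R^2}e^{-|z|^2/2}\,|\Omega\setminus(\Omega-z)|\,dz=O(L).
$$
The eigenvalues of $T$ below $1/2$ therefore have sum $O(L)$. Hence the span $W'$ of the eigenfunctions with eigenvalue at least $1/2$ has dimension at least $N-O(L)$.

Put $Z:=\mathbb R\setminus\mathcal G_L$. The orthogonal projection onto $W'$ is at most $2T$. Thus the quadratic form $s\mapsto\int_Z|s|^2$ on $W'$ has trace at most
$$
\frac1\pi\int_\Omega\int_Z|e_z(\xi)|^2\,d\xi\,dz\le\frac L{\pi\gamma}\Big(\big|Z\cap[-L/\theta,L/\theta]\big|+C\Big)=o(L^2).
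$$
Let $W''\subseteq W'$ be spanned by the eigenvectors of this form with eigenvalue at most $1/2$. Then $\dim W''\ge N-o(L^2)$ and
$$
\|s\|_2^2\le2\int_{\mathcal G_L}|s|^2,\qquad s\in W''. \tag{3.7}
$$

The conjugation $s(\xi)\mapsto\overline{s(-\xi)}$ sends $e_{(y,\eta)}$ to $e_{(y,-\eta)}$. It commutes with $T$ and preserves the quadratic form, so it preserves $W''$. Its fixed points in $W''$ form a real space of dimension $\dim_{\mathbb C}W''$. For each such fixed point $s$, define $u$ by $\widehat u(\xi)=\cosh(\theta\xi/2)s(\xi)$, and let $W_L$ consist of these functions.

To see that $u$ is well defined and to estimate it, write $s=Ts'$ with $\|s'\|_2\le2\|s\|_2$. Then $u=(2\pi)^{-1}\int_\Omega\langle s',e_z\rangle u_z\,dz$, where $u_z$ is the inverse Fourier transform of $\cosh(\theta\xi/2)e_z(\xi)$. The inverse transform of $e_z$ is a constant multiple of $e^{i\eta(x-y)-(x-y)^2/2}$, and $u_z(x)$ is the average of its values at $x\pm i\theta/2$. Hence
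$$
|u_z^{(j)}(x)|\le C(1+|\eta|+|x-y|)^je^{\theta|\eta|/2-(x-y)^2/2},\qquad0\le j\le d.
$$
For $z\in\Omega$, this gives $\|u_z\|_*\le CL^de^{\gamma|y|+\theta|\eta|/2}\le CL^de^{L/2}$. Thus $u$ is smooth and $\|u\|_*\le CL^{d+2}e^{L/2}\|s\|_2$. It is real because $s$ is fixed by the conjugation. Now (3.6) follows from (3.7). $\square$

We can now prove the main result.

**3.6 Theorem.** *Under (A1), (A2) and (A3),*
$$
\lim_{k\to\infty}\frac{\ln R_k(h)}{\sqrt k}=\lim_{k\to\infty}\frac{\ln E_k(h)}{\sqrt k}=-\sqrt{\pi\theta(b-a)}.
$$

**Proof.** By Theorem 3.4, only the lower bound remains. Fix $\delta\in(0,1)$. Since $K$ is real, (A3) allows us to apply Lemma 3.5 with
$$
\mathcal G:=\{\xi:|\widehat K(\xi)|\ge e^{-(1+\delta)\theta|\xi|}\}.
$$
All constants below depend only on $h$ and $\delta$.

*Step 1: a lower bound for convolutions.* Let $u\in W_L$ with $\|u\|_*=1$, and put
$$
Y(t):=\int_{\mathbb R}K(x-t)u(x)\,dx,\qquad\omega:=\sup_{t\in\mathbb R}e^{-\gamma|t|}|Y(t)|.
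$$
Set $\theta_1:=(1-\delta)\theta$ and $\gamma_1:=(1-\delta/2)\gamma$. By (A2), $Y$ is holomorphic for $|\operatorname{Im}t|<\theta$, and
$$
|Y(t)|\le Ce^{-\gamma_1|\operatorname{Re}t|},\qquad|\operatorname{Im}t|\le\theta_1.
$$
In particular, $Y$ is bounded on $\mathbb R$, so $|Y(t)|\le C\omega^{1-\delta}e^{(1-\delta)\gamma|t|}$ there.

The Fourier transform of $Y(\cdot\pm i\theta_1)$ is $e^{\mp\theta_1\xi}\widehat Y(\xi)$, and $|\widehat Y|=|\widehat K||\widehat u|$. Since $\gamma_1>(1-\delta)\gamma$, Plancherel's theorem gives
$$
\int_{\mathbb R}|\widehat K|^2|\widehat u|^2\cosh(\theta_1\xi)\,d\xi
=\pi\int_{\mathbb R}\big(Y(t+i\theta_1)+Y(t-i\theta_1)\big)Y(t)\,dt\le C\omega^{1-\delta}.
$$
On $\mathcal G_L$, we have
$$
|\widehat K(\xi)|^2\cosh(\theta_1\xi)\cosh^2(\theta\xi/2)\ge\tfrac18e^{-3\delta\theta|\xi|}\ge\tfrac18e^{-3\delta L}.
$$
Together with (3.6), these inequalities yield $\omega^{1-\delta}\ge C^{-1}L^{-2d-4}e^{-(1+3\delta)L}$. For large $L$, uniformly in $u$, we conclude that
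$$
\omega\ge\varepsilon_L:=\exp\Big(-\frac{1+4\delta}{1-\delta}L\Big). \tag{3.8}
$$

*Step 2: passing from $K$ to $h$.* Put $H(v):=e^{-cv}h(v)$ and $P(z):=p(z+c)$. Then $K=P(D)H$, and (A1) gives
$$
|H(v)|+|H'(v)|\le Ce^{\gamma|v|}. \tag{3.9}
$$
Let $\chi$ be smooth, real, compactly supported and equal to $1$ near $0$. As $r\to\infty$, the functions $u_r:=\chi(\cdot/r)u$ converge to $u$ in $\|\cdot\|_*$. The convergence is uniform on the unit sphere of the finite-dimensional space $W_L$.

Put $\sigma:=P(-D)u_r$. Integration by parts gives $\int H(x-t)\sigma(x)\,dx=\int K(x-t)u_r(x)\,dx$. Since $K$ is bounded on $\mathbb R$, (3.8) lets us fix $r$ so that, whenever $\|u\|_*=1$,
$$
\int|\sigma(x)|e^{\gamma|x|}\,dx\le C,\qquad\Big|\int H(x-t)\sigma(x)\,dx\Big|\ge\frac{\varepsilon_L}2e^{\gamma|t|}\quad\text{for some }t\in\mathbb R. \tag{3.10}
$$
In particular, the linear map $u\mapsto\nu:=e^{-cx}\sigma$ is injective on $W_L$. Its image $V$ consists of continuous functions supported in one compact interval.

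*Step 3: verifying (3.1).* By homogeneity, we may assume that $\|u\|_*=1$. Take $t$ from (3.10), and change the sign of $u$ if necessary so that the second integral there is positive. Fix $v_+,v_-$ with $H(v_+)>0>H(v_-)$. Choose $y\in\{t+v_+,t+v_-\}$ and $\ell\ge0$ so that the functions
$$
\Phi_\pm(s):=\int H(x-s)\sigma_\pm(x)\,dx+\ell H(y-s)
$$
satisfy $\Phi_+(t)+\Phi_-(t)=0$.

By (3.9) and (3.10), we have $\ell\le Ce^{\gamma|t|}$. Therefore, for a constant $C_1$,
$$
\Phi_+(t)=-\Phi_-(t)\ge\frac{\varepsilon_L}4e^{\gamma|t|},\qquad|\Phi_\pm'(s)|\le C_1e^{\gamma|t|}\quad\text{for }|s-t|\le1.
$$
Put $\tau:=\varepsilon_L/(8C_1)$, which is at most $1$ for large $L$. Then $\Phi_+(t+\tau)>0>\Phi_-(t-\tau)$. Since
$$
e^{-cs}\Phi_\pm(s)=\int h(x-s)\nu_\pm(x)\,dx+\ell e^{-cy}h(y-s),
$$
these are the inequalities (3.1) with $\lambda=\ell e^{-cy}$.

Finally, take $L=(1+\delta)\sqrt{2\pi\gamma\theta k}$. For large $k$, we have $\dim V\ge k+2$, so Lemma 3.1 gives
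$$
\min(R_k(h),E_k(h))\ge\frac1{8C_1}\exp\Big(-\frac{(1+4\delta)(1+\delta)}{1-\delta}\sqrt{2\pi\gamma\theta k}\Big).
$$
As $\delta$ was arbitrary and $2\gamma=b-a$, the theorem follows. $\square$

**3.7 Remark.** (i) The continuity of the updates in Definition 1.2 cannot be omitted, since a single real number can encode any finite sample. The lower bound for $R_k$ needs no continuity.

(ii) The lower bounds concern the supremum over all sample sizes. For $n\le k$, a $k$-register estimator can store the whole sample.

(iii) Evaluating an estimator from Theorem 3.4 still requires solving one monotone scalar equation. That equation has at most $k$ terms, whatever the sample size. $\square$

## 4 Best approximation of scale equivariant estimators with rational generators

In this section, $X=\Theta=(0,\infty)$ and $\psi(x,t)=f(x/t)$. Taking logarithms of the observations and of the parameter leads to the setting of Section 3, with $h(v):=f(e^v)$. Thus $R_k(h)$ and $E_k(h)$ measure the error $|\ln(M_n/\vartheta_{n,\psi})|$. The next two lemmas help to verify (A1) and (A3).

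**4.1 Lemma.** *Let $h$ be smooth with $h'>0$. Let $a\le0\le b$, $a<b$ and $A,B>0$. Suppose that*
$$
\lim_{v\to-\infty}e^{-av}(h(v),h'(v))=(-B,-aB),\qquad\lim_{v\to\infty}e^{-bv}(h(v),h'(v))=(A,bA).
$$
*Then (A1) holds.*

**Proof.** The upper bound in (A1) is immediate. For $\kappa\in(a,b)$, the function $(h'-\kappa h)/w$ has the positive limits $(\kappa-a)B$ and $(b-\kappa)A$. It therefore suffices to find $\kappa\in(a,b)$ with $h'>\kappa h$ everywhere.

If $a<0<b$, take $\kappa=0$. If $a=0$, consider $h'/h$ on the half-line $\{h>0\}$. It is positive, tends to $\infty$ at the left endpoint, and tends to $b$ at infinity. Any positive $\kappa$ below its infimum works. The case $b=0$ follows by considering $-h(-v)$. $\square$

**4.2 Lemma.** *Let $F\not\equiv0$ be entire, with $|F(z)|\le C(1+|z|)^m$ for $\operatorname{Im}z\ge0$ and some $m\in\mathbb N$. For each $\delta>0$, the set $Z:=\{\xi\in\mathbb R:|F(\xi)|<e^{-\delta|\xi|}\}$ satisfies $|Z\cap[-r,r]|=o(r)$.*

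**Proof.** The logarithm of the boundary modulus of a nonzero bounded holomorphic function on the upper half-plane is integrable against $d\xi/(1+\xi^2)$; see [7, Chapter II, Section 4]. Applying this to $F(z)/(z+i)^m$, we get $\int_Z|\xi|(1+\xi^2)^{-1}\,d\xi<\infty$. Since $1/r\le2|\xi|/(1+\xi^2)$ for $1\le|\xi|\le r$, dominated convergence gives the assertion. $\square$

**4.3 Theorem.** *Let $f$ be a real rational function which, on $(0,\infty)$, has no poles, has positive derivative and takes both signs. Let $a,b$ be the integers for which $f(y)/y^a$ and $f(y)/y^b$ have finite nonzero limits at $0$ and at $\infty$, respectively. Put $h(v):=f(e^v)$. Exactly one of the following cases occurs.*

*(i) The function $f$ has no poles in $\mathbb C\setminus\{0\}$. Then $R_k(h)=E_k(h)=0$ for $k\ge b-a+1$.*

*(ii) The function $f$ is bounded on $(0,\infty)$. Then $R_k(h)=E_k(h)=\infty$ for all $k$.*

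*(iii) The function $f$ is unbounded on $(0,\infty)$ and has a nonzero pole. Let $\theta\in(0,\pi]$ be the least value of $|\arg y|$ over its nonzero poles. Then both $R_k(h)$ and $E_k(h)$ are of the form*
$$
\exp\Big(-\big(\sqrt{\pi\theta(b-a)}+o(1)\big)\sqrt k\Big).
$$

**Proof.** Monotonicity and the sign change imply $a\le0\le b$. A nonconstant Laurent polynomial is unbounded on $(0,\infty)$, so the cases are disjoint. In case (i), $h(x-t)$ is a linear combination of the functions $e^{jx}e^{-jt}$, $a\le j\le b$. Case (ii) is Theorem 3.2 with $\rho=0$.

In case (iii), we have $a<b$, and Lemma 4.1 gives (A1). Take $p(z):=\prod_{j=a}^b(z-j)$. Then $p(D)h=f_1(e^v)$, where $f_1$ is rational and has the same nonzero poles as $f$. The Laurent expansions of $f$ show that $f_1(y)=O(y^{b+1})$ at $0$ and $f_1(y)=O(y^{a-1})$ at $\infty$. Thus $K(v)=O(e^{-(\gamma+1)|\operatorname{Re}v|})$ as $|\operatorname{Re}v|\to\infty$, and (A2) holds.

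Next, $K(v-2\pi i)=e^{2\pi ic}K(v)$. Let $v_j$ be the poles of $K$ in $-2\pi<\operatorname{Im}v<0$. The residue theorem gives
$$
(1-e^{2\pi ic-2\pi\xi})\widehat K(\xi)=\sum_jq_j(\xi)e^{-i\xi v_j},
$$
with nonzero polynomials $q_j$. The poles of $f$ are symmetric about the real axis, so $\max_j\operatorname{Im}v_j=-\theta$. For some $\eta>0$, the right-hand side therefore equals $e^{-\theta\xi}(F(\xi)+O(e^{-\eta\xi}))$ as $\xi\to\infty$, where
$$
F(z):=\sum_{\operatorname{Im}v_j=-\theta}q_j(z)e^{-iz\operatorname{Re}v_j}.
$$
The frequencies in this sum are distinct, so $F\not\equiv0$.

Lemma 4.2 applies to $e^{iz\max_j\operatorname{Re}v_j}F(z)$. Using it with an exponent smaller than $\min(\eta,\delta\theta)$ proves the estimate in (A3) for positive $\xi$. Since $|\widehat K|$ is even, (A3) follows, and Theorem 3.6 applies. $\square$

## 5 Examples

The likelihood equations considered in [4, Section 5] for the normal, Gamma, lognormal and Laplace distributions have rank at most $2$. So do those for the parameter $\alpha$ of the Beta-type and Lomax distributions. We apply our results to the other examples of that section, and add one more.

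**5.1 Example (Empirical expectiles).** For $\alpha\in(0,1)$, the empirical $\alpha$-expectile has generator $h(v)=\alpha v_+-(1-\alpha)v_-$. If $\alpha\ne1/2$, then Theorem 3.2 applies with $\rho=1$ and $A=(1-\alpha)/\alpha$. Every estimator of finite rank, and every estimator with finitely many registers, therefore has infinite error. $\square$

**5.2 Example (Mathieu-type estimators).** Let $h(v)=\operatorname{sign}(v)f(|v|)$, where $f$ is continuous and strictly increasing with $f(0)=0$. Suppose that $f(rv)/f(r)\to v^\rho$ as $r\to\infty$ for all $v>0$, where $\rho\ge0$ is not an odd integer. By Theorem 3.2, $R_k(h)=E_k(h)=\infty$ for all $k$. This includes every bounded $f$, as well as $f(v)=\ln(1+v)$. $\square$

**5.3 Example (Beta-type distribution).** Let $\alpha>0$ with $\alpha\ne1$. By [4, Example 5.4], $\widehat\beta_n$ is the estimator belonging to the score function
$$
\frac1\beta\Big(1+\frac{1-\alpha x^\beta}{1-x^\beta}\ln x^\beta\Big)=-\frac1\beta f(-\beta\ln x),\qquad f(y):=\frac y{1-e^{-y}}-\frac{\alpha y}{e^y-1}-1.
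$$
Thus $-\ln\widehat\beta_n$ is the estimator with generator $h(v):=f(e^v)$, applied to the observations $\ln(-\ln x_i)$. We verify (A1)–(A3) with $a=0$, $b=1$ and $\theta=\pi/2$.

The function $y/(1-e^{-y})$ has positive derivative, and $y/(e^y-1)$ has negative derivative. Hence $f'>0$. Also, $f$ extends analytically to $0$ with $f(0)=-\alpha$, while $f(y)/y\to1$ and $f'(y)\to1$ at infinity. Lemma 4.1 gives (A1).

We can write
$$
h(v)=e^v-\alpha+(\alpha-1)q(v),\qquad q(v):=1-\frac{e^v}{\exp(e^v)-1}.
$$
The function $q$ is holomorphic for $|\operatorname{Im}v|<\pi/2$. On each closed substrip, it is $O(\min(1,e^{\operatorname{Re}v}))$. By Cauchy's estimates, so are $q'$ and $q''$. Taking $p(z)=z(z-1)$, we obtain $K=(\alpha-1)e^{-v/2}(q''-q')$, and (A2) follows.

For $0<\operatorname{Re}s<1$, the Riemann zeta function satisfies
$$
\Gamma(s)\zeta(s)=\int_0^\infty\Big(\frac1{e^y-1}-\frac1y\Big)y^{s-1}\,dy;
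$$
see [16, (2.7.1)]. Integration by parts and the substitution $y=e^v$ therefore give
$$
\widehat K(\xi)=(\alpha-1)\Big(\xi^2+\frac14\Big)\Gamma\Big(\frac12-i\xi\Big)\zeta\Big(\frac12-i\xi\Big).
$$
Put $F(z):=(s-1)\zeta(s)$, where $s=1/2-iz$. This entire function is $O((1+|z|)^2)$ for $\operatorname{Im}z\ge0$, because
$$
(s-1)\zeta(s)=s-s(s-1)\int_1^\infty(x-\lfloor x\rfloor)x^{-s-1}\,dx,\qquad\operatorname{Re}s>0.
$$
The identity $|\Gamma(1/2-i\xi)|^2=\pi/\cosh(\pi\xi)$ implies
$$
|\widehat K(\xi)|\ge\tfrac12|\alpha-1|\,|F(\xi)|\,e^{-\pi|\xi|/2}.
$$
Now Lemma 4.2 gives (A3). $\square$

This yields the answer announced in (1.2).

**5.4 Proposition.** *Fix $\alpha>0$ with $\alpha\ne1$. Let $C_k(\alpha)$ be the infimum of the constants $C$ for which some $T$-function $\varphi:(0,1)\times(0,\infty)\to\mathbb R$ of rank at most $k$ satisfies*
$$
\vartheta_{n,\varphi}(\boldsymbol x)\le\widehat\beta_n(\boldsymbol x)\le C\,\vartheta_{n,\varphi}(\boldsymbol x),\qquad n\in\mathbb N,\ \boldsymbol x\in(0,1)^n.
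$$
*Then*
$$
\lim_{k\to\infty}\frac{\ln(C_k(\alpha)-1)}{\sqrt k}=-\frac\pi{\sqrt2}.
$$
*The same holds for positive $k$-register estimators with observations in $(0,1)$.*

**Proof.** Make the substitutions $z=\ln(-\ln x)$ and $t=-\ln\beta$, and change the sign of $\varphi$. This gives a rank-preserving bijection between the $T$-functions on $(0,1)\times(0,\infty)$ and those on $\mathbb R\times\mathbb R$. By Remark 1.4, $C_k(\alpha)=\exp(2R_k(h))$, with $h$ as in Example 5.3. The substitutions also preserve continuity of the updates, so the corresponding constant for registers is $\exp(2E_k(h))$. Theorem 3.6, with $b-a=1$ and $\theta=\pi/2$, gives both assertions. $\square$

**5.5 Example (Lomax distribution).** For known $\alpha>0$, the score function for the scale parameter $\lambda$ is $f(x/\lambda)/\lambda$, where $f(y)=(\alpha y-1)/(1+y)$; see [4, Example 5.7]. This $f$ is bounded, so Theorem 4.3(ii) applies. Hence the MLE of $\lambda$ has no enclosure of the form (1.1). It does not stay between two positive constant multiples of any estimator of finite rank, or of any estimator with finitely many registers. $\square$

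**5.6 Example (Lindley-type distribution).** For the density $(2t)^{-1}(1+x/t)e^{-x/t}$ on $(0,\infty)$, the score function for $t$ is $f(x/t)/t$, where $f(y)=y-1-y/(1+y)$. Here $f'>0$ on $(0,\infty)$, $a=0$, $b=1$, and the only finite pole is $-1$. By Theorem 4.3(iii), the best relative error is $\exp(-(\pi+o(1))\sqrt k)$. As the required error tends to zero, this estimator needs asymptotically half as many sums as the Beta-type estimator. $\square$
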